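# Saturation at Smoothness Two for Conditional Gaussian Copula Mixtures with Independent Common Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-dependent dependence can be modeled by mixing Gaussian copulas with fixed correlation matrices and varying weights. Such mixtures approximate any continuous correlation curve, but the statistical cost of the approximation has been unknown. We determine this cost for an equispaced scalar covariate, correlation matrices with eigenvalues bounded away from zero, and regular priors on unknown, possibly mixed-type margins. Suppose that the truth is a mixture of Gaussian copulas whose weights and correlation curves are $\alpha$-smooth. For $\alpha\le2$, the untruncated probit stick-breaking spline prior of Jeong and Jeong (2026), with every interior design point a candidate knot, adaptively attains the Hellinger rate $n^{-\alpha/(2\alpha+1)}$, up to logarithms and the marginal rate. Further smoothness need not help. If the responses are continuous and the truth is a finite mixture with a moving component, then no prior on the weights gives contraction faster than $(n\log n)^{-2/5}$, provided the atoms are i.i.d. from a regular density and independent of the weights. Nesting a second stick-breaking process inside the correlation matrices restores the minimax exponent for every $\alpha>0$, without positive-definiteness constraints.

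## 1. Introduction

### 1.1 Background and Motivation

In multivariate regression, the association among the responses often changes with a covariate $t$, such as age. A Gaussian copula with a correlation curve $R(t)$ describes this directly, but $R(t)$ must be kept positive definite. Jeong and Jeong (2026) avoid the constraint with the conditional copula density
$$
c(\cdot\,;t)=\sum_{h\ge1}\pi_h(t)\,c_{R_h},\tag{1}
$$
where $c_R$ is the Gaussian copula density. The atoms $R_h$ are common to all $t$, and the weights follow a probit stick-breaking process (PSBP; Chung and Dunson, 2009; Rodríguez and Dunson, 2011). They justify (1) by showing that it approximates Gaussian copulas with continuous correlation curves, as well as kernel mixtures of Gaussian copulas. This leaves open whether the posterior learns these targets as quickly as a model with moving correlations. In their simulation with a true correlation curve, (1) estimates the copula less accurately than a method that models the curve.

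Whether the covariate should enter the weights or the atoms is a basic design question for dependent mixtures (Wade et al., 2023). For normal kernels with a free scale, the theory is favorable to varying weights. Pati et al. (2013) prove consistency of PSBP mixtures, and Norets and Pati (2017) obtain near-minimax rates at every smoothness level with common atoms and multinomial logit weights. Bariletto et al. (2026) give rates for correctly specified finite softmax mixtures. For copulas, Dalla Valle et al. (2018) use bivariate mixtures with varying atoms, and Liu (2026) studies consistency and identifiability of heterogeneous mixtures. We know of no earlier contraction rate for (1).

Copula kernels differ from normal kernels in one decisive respect. A normal law is a mixture of narrower normal laws, whereas a Gaussian copula is not a mixture of other Gaussian copulas. Tracking a curve with fixed atoms therefore creates a dispersion that no bandwidth can absorb.

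### 1.2 Contributions

We work in the setting of Sections 2 and 3, which has an equispaced design, an eigenvalue floor, and regular marginal priors. Rates below are stated up to logarithms and the rate for the margins.

Our first result concerns the untruncated spline PSBP with all interior design points as candidate knots. Over arbitrary mixtures of $\alpha$-smooth curves with $\alpha$-smooth weights, its posterior attains $n^{-\alpha/(2\alpha+1)}$ for every $\alpha\le2$. If the true atoms do not move, it does so for every $\alpha>0$, although the splines are only cubic. The main tool is that polylogarithmically many probit sticks reproduce polynomial weights almost exactly.

Our second and main result is a barrier for every weight process. Let the atoms be i.i.d. from a regular density, independently of the weights, and let the responses be continuous. At every finite mixture with a moving component, the posterior cannot contract faster than $n^{-2/5}$. This holds even when the true curve is linear and the weight prior is chosen with knowledge of the truth. The result is not an approximation bound, because the number of atoms is unrestricted. We show that any prior in this class has local dimension at least of order $\zeta^{-1/2}$ at distance $\zeta$ from the truth. A version for discrete responses is also given.

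Our third result removes the barrier. Convex combinations of correlation matrices are correlation matrices, so a PSBP can also be used inside each kernel. The resulting prior attains the minimax exponent for all $\alpha$.

Several ingredients have precedents. We use moment matching as in Ghosal and van der Vaart (2001), the testing framework of Ghosal and van der Vaart (2007), and ratios of prior masses for lower bounds as in Castillo (2008). Locating atoms with nonnegative polynomials is standard in the method of moments (Lindsay, 1989). The score calculation in Lemma S2 is of the kind in Klaassen and Wellner (1997). The threshold two parallels Korovkin's saturation of positive linear operators (DeVore and Lorentz, 1993).

Section 2 describes the model and Section 3 the priors. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the supplement.

## 2. Modeling Framework

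### 2.1 Conditional Copula Regression

Fix $m\ge2$ and $0<\lambda_0<1$. Let $\mathcal Q=\mathcal Q^m(\lambda_0)$ be the set of $m\times m$ correlation matrices with smallest eigenvalue at least $\lambda_0$. It is a convex body in $\mathbb R^D$, where $D=m(m-1)/2$. Every copula considered below is a mixture of the $c_R$ with $R\in\mathcal Q$.

We observe independent vectors $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^m$ at $t_i=i/n$. The vector $\mathbf y_i$ is distributed as $(F_{i1}^{-1}(U_1),\dots,F_{im}^{-1}(U_m))$ with $U\sim c(\cdot\,;t_i)$. Each response is either absolutely continuous or discrete, and the margins $F=(F_{ik})$ may depend on further explanatory variables $\mathbf x_i$. We write $p_i$ for the density of $\mathbf y_i$ and mark true values with the subscript $0$.

Put $\ell=\log n$, $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, and
$$
d_n^2(p,p_0)=\frac1n\sum_{i=1}^n d_H^2(p_i,p_{0i}).
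$$
Define $d_n(c,c_0)$ and $d_n(F,F_0)$ in the same way, summing also over $k$ in the latter.

### 2.2 True Dependence Structures

Let $C^\alpha$ be the Hölder space on $[0,1]$, with $\lceil\alpha\rceil-1$ derivatives. Fix $B>1$ and $\lambda_1\in(\lambda_0,1)$. The class $\mathcal M^\alpha$ consists of the conditional copula densities
$$
c_0(\cdot\,;t)=\int a_\omega(t)^2\,c_{R_\omega(t)}\,\mu(d\omega).\tag{2}
$$
Here $\mu$ is any probability measure, the curves are measurable in $\omega$, and
$$
\int a_\omega(t)^2\mu(d\omega)=1,\qquad R_\omega(t)\in\mathcal Q^m(\lambda_1),\qquad \|a_\omega\|_{C^\alpha},\ \|R_\omega\|_{C^\alpha}\le B .
$$
These are smooth versions of the targets in the two approximation theorems of Jeong and Jeong (2026). The subclass in which every $R_\omega$ is constant is denoted by $\mathcal M^\alpha_{\rm fix}$.

We say that $c_0$ **has a moving component** if, near some $t_0\in(0,1)$,
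$$
c_0(\cdot\,;t)=\sum_{j=1}^{k_0}w_j(t)\,c_{A_j(t)}
$$
with $k_0$ finite and $w_j,A_j$ continuous, where

- $w_1(t_0)>0$;
- $A_1(t_0)$ is interior to $\mathcal Q$ and differs from $A_j(t_0)$ for $j\ge2$;
- $A_1$ is continuously differentiable and $A_1'(t_0)\ne0$.

A single Gaussian copula with a nonconstant, continuously differentiable curve in the interior of $\mathcal Q$ is an example.

## 3. Prior Specification

### 3.1 Prior for the Marginal Distributions

Our conditions on the margins do not involve the copula. The constants $s_0,B_0>0$ are fixed.

**(M1)** For prior-almost every $F$ and all $i,k$, we have $\int(dF_{0,ik}/dF_{ik})^{s_0}\,dF_{0,ik}\le B_0$.

**(M2)** For some $\eta_n\ge n^{-1/2}$, we have $\Pi\{d_n(F,F_0)\le\eta_n\}\ge e^{-n\eta_n^2}$. Moreover, for every $x\ge n\eta_n^2$, some union of at most $e^{B_0x\ell}$ balls of $d_n$-radius $\eta_n$ has prior probability at least $1-e^{-x}$.

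Known margins satisfy both conditions with $\eta_n=n^{-1/2}$. The next result covers varying coefficients. A $g$-prior is read throughout as a scaled standard normal law on the column space of its design matrix.

**Proposition 1.** *Consider the Gaussian, gamma, probit, binomial, negative binomial and ordinal margins of Jeong and Jeong (2026), with predictors $\mathbf x_i^\top\boldsymbol\beta_k(t_i)$. Let the $\mathbf x_i$ be bounded and the true coefficients lie in $C^\sigma$, $0<\sigma\le4$. Use their knot-selection prior with candidates $t_2,\dots,t_{n-1}$. Condition it on the predictors and additional parameters lying in fixed compact subsets of their parameter spaces that contain a fixed neighborhood of the true values. Then (M1) and (M2) hold with $\eta_n=Cn^{-\sigma/(2\sigma+1)}\ell^{1/2}$.*

### 3.2 Priors for the Dependence Structure

Let $G_0$ have a Lebesgue density on $\mathcal Q$ that is bounded above and away from zero. The correlation prior of Jeong and Jeong (2026), restricted to $\mathcal Q$, is an example.

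A **common-atom prior** is a prior on (1) under which the $R_h$ are i.i.d. from $G_0$ and independent of $(F,\pi)$. The law of the weights is arbitrary, and the number of components may be finite, random or infinite.

The **spline PSBP** is the common-atom prior with
$$
\pi_h(t)=\Phi(f_h(t))\prod_{h'<h}\{1-\Phi(f_{h'}(t))\},\qquad h\ge1,\tag{3}
$$
where the $f_h$ are i.i.d., independent of $F$, and follow the prior of Jeong and Jeong (2026) with candidate knots $t_2,\dots,t_{n-1}$. The number of knots is truncated geometric with a fixed parameter, and their positions are uniform. Given the knots,
$$
(f_h(t_i))_{i\le n}=\theta\mathbf 1+\sqrt g\,\mathbf z,\qquad \theta\sim\mathrm N(0,1),\quad g\sim\mathrm{IG}(1/2,n/2),\tag{4}
$$
independently. Here $\mathbf z$ is standard normal on the space of centered evaluation vectors of natural cubic splines with those knots.

The **nested PSBP** is
$$
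c(\cdot\,;t)=\sum_{h\ge1}\pi_h(t)\,c_{R_h(t)},\qquad R_h(t)=\sum_{j\ge1}\pi_{hj}(t)R_{hj}.\tag{5}
$$
The sequences $(\pi_h)_h$ and $(\pi_{hj})_j$, $h\ge1$, are independent copies of (3). The $R_{hj}$ are i.i.d. from $G_0$, and weights, atoms and margins are independent. By convexity, $R_h(t)\in\mathcal Q$ for every $t$.

## 4. Posterior Contraction

### 4.1 Rates under the Spline PSBP

Define
$$
\epsilon_n(\alpha)=n^{-\alpha/(2\alpha+1)}\ell^{m+8}+\eta_n\ell^{3/2}.
$$

**Theorem 1.** *Assume (M1) and (M2), and use the spline PSBP. For every $\alpha>0$ there is a constant $C$ such that*
$$
\sup_{c_0\in\mathcal M^\alpha}\mathbb E_0\Pi\{d_n(p,p_0)>C\epsilon_n(\alpha\wedge2)\mid\mathbf y\}\to0,
$$
$$
\sup_{c_0\in\mathcal M^\alpha_{\rm fix}}\mathbb E_0\Pi\{d_n(p,p_0)>C\epsilon_n(\alpha)\mid\mathbf y\}\to0 .
$$
*If all responses are continuous, the same statements hold for $d_n(c,c_0)$.*

The number of responses affects only constants and logarithms. For continuous responses, the exponent $\alpha/(2\alpha+1)$ cannot be improved on either class. Indeed, for $A\ne A'$ and $w\in[1/3,2/3]$, squared Hellinger distances and Kullback–Leibler divergences within the family $wc_A+(1-w)c_{A'}$ are comparable to $(w-w')^2$. The usual lower bound for Hölder regression (Tsybakov, 2009, Section 2.6) therefore applies to $w(t)$.

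### 4.2 A Lower Bound for Every Weight Process

The cap at two in Theorem 1 cannot be removed by changing the link, the splines, the truncation level or the stick-breaking scheme.

**Theorem 2.** *Suppose that $c_0$ has a moving component. There is $b_0>0$ such that, with $\zeta_n=b_0(n\log n)^{-2/5}$,*
$$
\sup_\Pi\ \mathbb E_0\Pi\{d_n(p,p_0)\le\zeta_n\ \text{and}\ d_n(c,c_0)\le\zeta_n\mid\mathbf y\}\to0 .
$$
*The supremum is over all common-atom priors with base measure $G_0$ that satisfy (M1). If all responses are continuous, the condition $d_n(c,c_0)\le\zeta_n$ can be dropped.*

The supremum includes weight priors that depend on $n$ and on the truth. For discrete responses, the theorem says that the posterior cannot beat $\zeta_n$ for both the response law and the copula.

For the spline PSBP we obtain the exact exponent, both for posterior draws and for the posterior mean $\hat c$.

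**Corollary 1.** *Let the responses be continuous, and let $c_0\in\mathcal M^2$ have a moving component. Assume (M1) and (M2) with $\eta_n\le n^{-2/5}\ell$, and use the spline PSBP. Put $q=4m+29$. Then the posterior probability that $d_n(p,p_0)$ and $d_n(c,c_0)$ both lie in*
$$
[\,n^{-2/5}\ell^{-q},\ n^{-2/5}\ell^{q}\,]
$$
*tends to one in probability. With probability tending to one, $d_n(\hat c,c_0)$ lies in the same interval.*

### 4.3 Rates under the Nested PSBP

**Theorem 3.** *Assume (M1) and (M2), and use the nested PSBP. For every $\alpha>0$ there is a constant $C$ such that*
$$
\sup_{c_0\in\mathcal M^\alpha}\mathbb E_0\Pi\{d_n(p,p_0)>C\epsilon_n(\alpha)\mid\mathbf y\}\to0 .
$$
*If all responses are continuous, the same holds for $d_n(c,c_0)$.*

For continuous responses whose margins are no harder to estimate than the copula, the minimax exponent on $\mathcal M^\alpha$ is thus $\alpha/(2\alpha+1)$. A common-atom prior can attain it if and only if $\alpha\le2$.

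## 5. Discussion

Placing the covariate only in the weights costs at most logarithmic factors up to smoothness two. Beyond that level it costs a power of $n$ at finite mixtures with a moving component. The computational reason for using (1), which is freedom from matrix constraints, is shared by (5), so this cost is avoidable.

Our upper bounds use the full candidate knot set and concern the design points. With discrete responses they control the response law, and we make no claim that the copula is identified. The eigenvalue floor is used throughout, and the logarithmic powers are not optimized. The truth must also be a mixture of Gaussian copulas, which is a real restriction (Khaled and Kohn, 2023). Rates for vector covariates and efficient computation for (5) remain to be studied.

---

# Supplement

Throughout, $n$ is large and $C$ is a constant that may change from line to line. We write $\phi_R$ for the $\mathrm N_m(0,R)$ density and $Z=(\Phi^{-1}(U_k))_k$ for the latent vector. Under any mixture, the coordinates of $Z$ are standard normal. We use freely that $d_H^2$ is jointly convex and does not increase under measurable maps.

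## S1. Auxiliary Results

### S1.1 Likelihood Bounds

**Lemma S1.** *Fix margins and probability weights $\pi_h$. Let $p_s$ be the response density under the copula $\sum_h\pi_hc_{R_h+s\Delta_h}$, where $\|\Delta_h\|\le r$ and the atoms stay in $\mathcal Q$ for $s$ in an interval. Then $\|\partial_s^j\sqrt{p_s}\|_2\le Cr^j$ for $j=1,2$.*

*Proof.* On $\mathcal Q$ we have $|\partial_s^j\phi_{R+s\Delta}(z)|\le Cr^j(1+|z|^2)^j\phi_{R+s\Delta}(z)$. Sum over $h$ and integrate over the latent values compatible with $\mathbf y$. This gives
$$
|\partial_s^jp_s|/p_s\le Cr^j\,\mathbb E_s[(1+|Z|^2)^j\mid\mathbf y].
$$
Now use $\partial_s\sqrt p=\sqrt p\,\dot p/(2p)$, $\partial_s^2\sqrt p=\sqrt p\,\{\ddot p/(2p)-(\dot p/p)^2/4\}$, and Jensen's inequality. ∎

In particular, for $R,R'\in\mathcal Q$ and $w\in[0,1]$,
$$
d_H(c_R,c_{R'})\le C\|R-R'\|,\qquad d_H\big((1-w)c_R+wc_{R'},\,c_{(1-w)R+wR'}\big)\le C\|R-R'\|^2.\tag{S1}
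$$
For the second bound, move both atoms outward from their weighted mean. The first derivative of the mixture vanishes at the starting point.

**Lemma S2.** *We have $d_n(p,p_0)\le d_n(c,c_0)+Cd_n(F,F_0)$. If all responses are continuous, then $d_n(c,c_0)\le Cd_n(p,p_0)$.*

*Proof.* We claim that changing the $k$th margin from $F$ to $G$, with the copula fixed, moves the joint law by at most $\frac\pi2\lambda_0^{-1/2}d_H(F,G)$. By convexity it suffices to treat a single $c_R$.

Let $H=(F+G)/2$. The densities $f=(dF/dH)\circ H^{-1}$ and $g=(dG/dH)\circ H^{-1}$ on $(0,1)$ satisfy $f+g=2$ and $d_H(f,g)=d_H(F,G)$. The nondecreasing map $H^{-1}$ sends them to $F$ and $G$. We may therefore take $f$ and $g$ as the two margins and leave the other coordinates on the latent scale.

Let $f_s=(1-s)f+sg$, with distribution function $F_s$. The joint density is $f_s(u)\phi_R(z_{-k}\mid z_k)$, where $z_k=\Phi^{-1}(F_s(u))$. Its score in $s$ is $b+vS$, where $b=(g-f)/f_s$ is viewed as a function of $z_k$, and
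$$
v(z_k)=\frac1{\phi(z_k)}\int_{-\infty}^{z_k}b\phi,\qquad S=z_k-(R^{-1}z)_k .
$$
The variable $S$ is centered and independent of $Z_k$, with variance $(R^{-1})_{kk}-1\le\lambda_0^{-1}-1$. For smooth compactly supported $W'$, integration by parts, $\mathbb Eb=0$ and the Gaussian Poincaré inequality give
$$
|\mathbb E(vW')|=|\mathbb E(bW)|\le(\mathbb Eb^2\,\mathbb EW'^2)^{1/2}.
$$
Hence $\mathbb Ev^2\le\mathbb Eb^2$. The Fisher information is thus at most
$$
\lambda_0^{-1}\int\frac{(g-f)^2}{f_s}\le\frac{d_H^2(f,g)}{\lambda_0s(1-s)} .
$$
Integrating half its square root over $s\in(0,1)$ proves the claim.

The first assertion follows by changing the copula and then each margin. For fixed continuous margins, the distance between joint laws equals the distance between copulas. Thus $d_n(c,c_0)\le d_n(p,p_0)+Cd_n(F,F_0)$, and $d_n(F,F_0)\le\sqrt m\,d_n(p,p_0)$. ∎

**Lemma S3.** *Assume (M1). Let $\mathcal B\subset\{d_n(p,p_0)\le\delta\}$ have positive prior mass, where $n\delta^2\ge1$. There is a constant $C_0$ such that, for $x\ge C_0n\delta^2\ell$,*
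$$
P_0\Big\{\int\prod_i\frac{p_i}{p_{0i}}(\mathbf y_i)\,d\Pi<e^{-x}\Pi(\mathcal B)\Big\}\le\frac{C\ell}x .
$$
*Consequently, $\mathbb E_0\Pi(\mathcal A\mid\mathbf y)\le C\ell/x+e^x\Pi(\mathcal A)/\Pi(\mathcal B)$ for every $\mathcal A$.*

*Proof.* Write $p\prec q$ if $\int p(p/q)^s\le C$ for fixed positive constants $s,C$. This relation is transitive by Hölder's inequality, with a smaller $s$. It is preserved by mixing, measurable maps and $m$-fold products. Uniformly on $\mathcal Q$ we have $\phi_R\prec\phi_I\prec\phi_{R'}$. Passing through the independence copula and using (M1) therefore gives $p_{0i}\prec p_i$, with some exponent $s$.

On $\{p_{0i}\le n^{2/s}p_i\}$,
$$
p_{0i}\log\frac{p_{0i}}{p_i}-p_{0i}+p_i\le C\ell(\sqrt{p_{0i}}-\sqrt{p_i})^2,\qquad p_{0i}\log^2\frac{p_{0i}}{p_i}\le C\ell^2(\sqrt{p_{0i}}-\sqrt{p_i})^2 .
$$
The complement contributes at most $C/n$ to the integral of each left side. So on $\mathcal B$, the sum $\sum_i\log(p_{0i}/p_i)(\mathbf y_i)$ has mean at most $Cn\delta^2\ell$ and variance at most $Cn\delta^2\ell^2$. The same holds for its prior average over $\mathcal B$. Jensen's and Chebyshev's inequalities give the first assertion. The second follows because the posterior numerator has expectation at most $\Pi(\mathcal A)$. ∎

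### S1.2 Approximation by Probit Sticks

**Lemma S4.** *There are $O(\ell^m)$ polynomials $e_\nu$ on $\mathbb R^D$ of degree $O(\ell)$, including the constant $1$, with the following property. If two probability measures on $\mathcal Q$ give the same integral to every $e_\nu$, then their copula mixtures are within $1/n$ in $L^1$.*

*Proof.* Choose $A=C\sqrt\ell$ so that $[-A,A]^m$ has $\phi_R$-mass at least $1-n^{-2}$. On this cube, $\phi_R$ is within $n^{-2}$ in $L^1$ of its periodization
$$
(2A)^{-m}\sum_{\xi\in(\pi/A)\mathbb Z^m}e^{-\xi^\top R\xi/2}e^{\mathrm i\xi^\top z}.
$$
For large $C'$, the terms with $|\xi|>C'\sqrt\ell$ contribute at most $n^{-2}$. In each of the $O(\ell^m)$ remaining terms, $\xi^\top R\xi=O(\ell)$. A Taylor polynomial of degree $O(\ell)$ therefore approximates $e^{-\xi^\top R\xi/2}$ within $n^{-3}$. We obtain $\|\phi_R-\sum_\nu e_\nu(R)g_\nu\|_1\le1/(2n)$, with functions $g_\nu$ that do not depend on $R$. ∎

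Let $\Lambda=-\log(1-\Phi)$. Sticks $f_1,\dots,f_T$ leave the mass $\exp\{-\sum_h\Lambda(f_h)\}$ unassigned. The next lemma shows that these sums, whose coefficients all equal one, approximate nearly constant analytic functions with exponential accuracy.

**Lemma S5.** *Let $\lambda$ be holomorphic near $\{|z|\le2\}$ and real on the real axis. Suppose $0<\lambda(0)\le1$ and $|\lambda(z)/\lambda(0)-1|\le1/3$ for $|z|\le2$. For every integer $M$ above an absolute constant, there are at most $CM^4$ real quadratics $g_j$ such that, on $[-1/2,1/2]$,*
$$
|g_j|\le19M,\qquad\Big|\sum_j\Lambda(g_j)-\lambda\Big|\le e^{-M/2}.
$$

*Proof.* **Step 1: Reciprocals of quadratics.** Write $\lambda(z)/\lambda(0)=\sum_kb_kz^k$. Then $b_0=1$ and $|b_k|\le2^{-k}/3$ for $k\ge1$. The Chebyshev polynomials $U_k$ of the second kind are orthonormal for the semicircle law on $[-1,1]$. They satisfy $|U_k|\le k+1$ there, and $\sum_kU_k(x)z^k=(1-2xz+z^2)^{-1}$.

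Since $\sum_{k\ge1}(k+1)2^{-k}=3$, the polynomial $P=\sum_{k<M}b_kU_k$ takes values in $[0,2]$ on $[-1,1]$. Let $(x_r,\omega_r)_{r\le M}$ be the Gauss quadrature rule for the semicircle law. The sum $\sum_r\omega_rP(x_r)U_k(x_r)$ equals $b_k$ for $k<M$, and its modulus is at most $2(k+1)$ for all $k$. Put $\psi_r(z)=1-2x_rz+z^2$ and $\gamma_r=\lambda(0)\omega_rP(x_r)\in[0,2]$. On $[-1/2,1/2]$ we then have $\psi_r\in[1/4,9/4]$ and
$$
\Big|\lambda-\sum_{r\le M}\gamma_r/\psi_r\Big|\le CM2^{-M}.\tag{S2}
$$

**Step 2: Lattice sums.** For $a\le-1$, let $G_a(u)=\Lambda(a-u_1^2-u_2^2)$ on $\mathbb R^2$. We use the bounds $|\Phi(x+\mathrm iy)|\le e^{y^2/2}\Phi(x)$ and, for $x\le0$, $\Phi(x)\le e^{-x^2/2}/2$.

At $u+\mathrm iv$ with $|v|\le1/2$, the argument $x+\mathrm iy$ of $\Lambda$ satisfies $x\le-(3/4+|u|^2)$ and $y^2\le|u|^2$. Hence $x^2\ge3|u|^2$ and $|\Phi(x+\mathrm iy)|\le e^{-|u|^2}/2$. So $G_a$ is holomorphic there, with $|G_a(u+\mathrm iv)|\le e^{-|u|^2}$. Shifting the contour bounds its Fourier transform by $|\hat G_a(\xi)|\le\pi e^{-|\xi|/2}$.

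For $\psi\in[1/4,9/4]$, set $\tau=\sqrt\psi/M$. Poisson summation gives
$$
\sum_{\nu\in\mathbb Z^2}G_a(\tau\nu)=\tau^{-2}\sum_{\nu\in\mathbb Z^2}\hat G_a(2\pi\nu/\tau).
$$
The terms with $\nu\ne0$ on the right, and those with $|\nu|^2>8M^3$ on the left, total $O(M^2e^{-M})$. Therefore
$$
\Big|\sum_{|\nu|^2\le8M^3}\Lambda\big(a-|\nu|^2\psi/M^2\big)-\frac{M^2\hat G_a(0)}{\psi}\Big|\le CM^2e^{-M}.\tag{S3}
$$
As $a$ ranges over $[-M,-1]$, the quantity $M^2\hat G_a(0)=\pi M^2\int_{-\infty}^a\Lambda$ covers $[e^{-M},2]$. Discard the terms of (S2) with $\gamma_r<e^{-M}$. For each other term, apply (S3) with $\psi=\psi_r(z)$ and $M^2\hat G_a(0)=\gamma_r$. The total error is $O(M2^{-M}+M^3e^{-M})$, which is below $e^{-M/2}$ for large $M$. ∎

We record two facts about splines. First, two cubics $P_1,P_2$ can be **joined** into a cubic spline across any four consecutive design points, because the four functions $(t-t_i)^3$ span the cubics. By scaling, on this stretch the join differs from $P_1$ by at most $C\max|P_2-P_1|$, with the maximum over the four points.

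Second, let $f^*$ be a natural cubic spline with $k$ candidate knots and $\max_i|f^*(t_i)|\le A$. Then
$$
\Pi\{\max_i|f_h(t_i)-f^*(t_i)|\le n^{-4}\}\ge\exp\{-C(k+1)\ell-CA^2\}.\tag{S4}
$$
Indeed, the knot set has probability at least $e^{-C(k+1)\ell}$, and $g\in[n,2n]$ has fixed positive probability. Given these, $(\theta,\sqrt{g/n}\,\mathbf z)$ in (4) is a $(k+2)$-dimensional centered normal vector with covariance between $I$ and $2I$. It need only fall within $n^{-5}$ of a point of norm at most $A$.

**Lemma S6.** *Let $q_1,\dots,q_N$, $N\le n$, be nonzero polynomials of bounded degree that are nonnegative on an interval $I\subset[0,1]$. Put $M=\lceil14\ell\rceil$. There is a list of $O(N^2\ell^5)$ natural cubic splines, each labeled by some $j\le N$, with the following properties. Each has at most eight candidate knots, is bounded by $CM$, and equals $-M$ outside $I$. At all but $O(N\ell)$ design points of $I$, their weights (3) satisfy*
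$$
\sum_{j\le N}\Big|\sum_{h\text{ with label }j}\pi_h(t)-\frac{q_j(t)}{q_1(t)+\dots+q_N(t)}\Big|\le n^{-3}.
$$

*Proof.* Let $E$ consist of the endpoints of $I$ and the real parts of all roots of the $q_j$. Discard the $O(N)$ design points within $1/n$ of $E$. For a small fixed $\vartheta>0$, geometric subdivision splits the rest of $I$ into $O(N\ell)$ disjoint intervals $I'$ with $|I'|\le\vartheta\operatorname{dist}(I',E)$.

Fix $I'$, with center $t^*$, and regard each $q_j$ as a function of $z=(t-t^*)/|I'|$. Factoring $q_j$ shows that $|q_j(z)/q_j(0)-1|\le1/7$ for $|z|\le2$ when $\vartheta$ is small. Order the labels so that $q_N(0)$ is largest, and put $S_j=\sum_{j'>j}q_{j'}$. For $j<N$, define
$$
\lambda_j=\log\frac{S_{j-1}}{S_j}=\int_0^1\frac{q_j}{S_j+vq_j}\,dv .
$$
The numerator and denominator have relative variation at most $1/7$ on the disc, so $\lambda_j$ has relative variation at most $1/3$. Also $0<\lambda_j(0)\le\log2$.

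For $j=1,\dots,N-1$ in turn, list with label $j$ the quadratics that Lemma S5 provides for $\lambda_j$. End with the constant $M$, labeled $N$. On $I'$, the mass left after group $j<N$ is within $Ne^{-M/2}$ of $S_j/S_0$. The label weights therefore have total error $O(N^2n^{-7})$.

If $I'$ contains fewer than eight design points, discard it. Otherwise, join each listed function to the constant $-M$ across the first four and the last four design points of $I'$, and discard those eight points. The resulting splines are natural, because they are constant near both ends. Concatenate the lists for all $I'$. At a retained point, the sticks from other intervals take total mass $O(N^2\ell^5)\Phi(-M)=o(n^{-3})$. ∎

### S1.3 Localization of the Atoms

**Lemma S7.** *Suppose that $c_0$ has a moving component. There are constants $a,b,\zeta_0>0$, an interval $I$ around $t_0$, and a ball $U\subset\mathcal Q$ with center $A_1(t_0)$ and radius $2b$, such that*
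$$
\|A_1(t)-A_1(t_0)\|\le b,\qquad\|A_1(t)-A_1(t')\|\ge b|t-t'|\qquad(t,t'\in I).
$$
*Moreover, if $c(\cdot\,;t_i)=\int c_RK_i(dR)$ and $d_n(c,c_0)\le\zeta\le\zeta_0$, then*
$$
W:=\frac1n\sum_{t_i\in I}K_i(U)\ge2a,\qquad V:=\frac1n\sum_{t_i\in I}\int_U\|R-A_1(t_i)\|^2K_i(dR)\le C_1\zeta .
$$

*Proof.* Choose $b$ and then $I$ so small that the first display holds. We may also require that, on $I$, $w_1\ge b$ and $\|A_j(t)-A_1(t_0)\|\ge3b$ for $j\ge2$. Define
$$
Q_t(R)=\int_{|\xi|=1}\prod_{j=1}^{k_0}\{\xi^\top(R-A_j(t))\xi\}^2\,d\xi ,
$$
and let $\tilde Q_t$ be the same integral without the factor $j=1$. A product of nonzero quadratic forms is nonzero. By homogeneity and compactness, $Q_t(R)$ is therefore comparable to $\prod_j\|R-A_j(t)\|^2$, and likewise for $\tilde Q_t$.

Under $\phi_R$ we have $\mathbb E(\xi^\top Z)^{2r}=(2r-1)!!\,(\xi^\top R\xi)^r$. Hence $Q_t(R)$ and $\tilde Q_t(R)$ are expectations of polynomials in $Z$ that do not depend on $R$ and have bounded degree and coefficients. By the Cauchy–Schwarz inequality, their integrals under $K_i$ differ from their true values by at most $Cd_i$, where $d_i=d_H(c(\cdot\,;t_i),c_0(\cdot\,;t_i))$.

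The true value for $Q_{t_i}$ is zero, and $\|R-A_1(t_i)\|^2\le CQ_{t_i}(R)$ on $U$. Thus $\int_U\|R-A_1(t_i)\|^2dK_i\le Cd_i$. The true value for $\tilde Q_{t_i}$ is bounded below, and $\tilde Q_{t_i}\le CQ_{t_i}$ outside $U$. Thus $K_i(U)\ge1/C-Cd_i$. Sum over $t_i\in I$ and use $n^{-1}\sum_id_i\le\zeta$. ∎

For a mixture (1), let $u_h=n^{-1}\sum_{t_i\in I}\pi_h(t_i)$. When $u_h>0$, let $\bar A_h$ and $v_h$ be the mean and total variance of $A_1(t_i)$ under the probabilities $\pi_h(t_i)/(nu_h)$, $t_i\in I$. **These quantities depend on the weights but not on the atoms.** We have
$$
W=\sum_{R_h\in U}u_h,\qquad V=\sum_{R_h\in U}u_h\big(\|R_h-\bar A_h\|^2+v_h\big),\qquad u_h\le C(\sqrt{v_h}+1/n).\tag{S5}
$$
For the last bound, at least half of $u_h$ comes from indices with $\|A_1(t_i)-\bar A_h\|^2\le2v_h$. These $t_i$ lie in an interval of length $2\sqrt{2v_h}/b$, and each contributes at most $1/n$.

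## S2. Proofs

### Proof of Proposition 1

On compact parameter sets, each of the six families is Lipschitz in Hellinger distance and satisfies (M1) for small $s_0$.

Each true coefficient is uniformly within $CJ^{-\sigma}$ of a cubic spline with $J\asymp n^{1/(2\sigma+1)}$ nearly equispaced candidate knots (DeVore and Lorentz, 1993). Joining this spline to a constant at each end makes it natural and changes $O(1)$ design values by $o(1)$. The argument for (S4) applies to the vectors $(x_{ij}\beta_{jk}(t_i))_i$. It gives probability at least $e^{-CJ\ell}$ that all predictors are within $C/n$ of these approximants and all additional parameters are within $1/n$ of the truth. This event lies in the conditioning set, which proves the first part of (M2).

Let $x\ge n\eta_n^2$. Before conditioning, the total number of knots exceeds $Cx$ with probability at most $e^{-2x}$. The conditioning set has probability at least $e^{-x}$. There are at most $e^{Cx\ell}$ remaining knot configurations. For each, the predictors and additional parameters range over a bounded subset of a linear space of dimension $O(x)$, in the empirical $L^2$ norm. This subset is covered by $e^{Cx\ell}$ balls of $d_n$-radius $\eta_n$. ∎

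### Proof of Theorems 1 and 3

After enlarging $B$, we have $\mathcal M^\alpha\subset\mathcal M^2$ for $\alpha>2$. It therefore suffices to prove the rate $\epsilon_n(\alpha)$ in three cases:

1. the spline PSBP with $c_0\in\mathcal M^\alpha$ and $\alpha\le2$;
2. the spline PSBP with $c_0\in\mathcal M^\alpha_{\rm fix}$;
3. the nested PSBP with $c_0\in\mathcal M^\alpha$.

All constants below are uniform over the class. Put
$$
J=\lceil n^{1/(2\alpha+1)}\rceil,\qquad x=C_*(J\ell^{2m+14}+n\eta_n^2\ell),
$$
with $C_*$ large. We may assume $x\le n$, since $d_n(p,p_0)\le\sqrt2$.

**Step 1: Polynomial mixtures.** Divide $[0,1]$ into $J$ equal cells, and fix a cell $I=[u,u+1/J]$. Let $\tilde a_\omega$ and $\tilde R_\omega$ be the Taylor polynomials at $u$ of degree $\lceil\alpha\rceil-1$. In (2), replace $a_\omega$ by $\tilde a_\omega$. In case 1, also replace $c_{R_\omega(t)}$ by
$$
(1-w)c_{R_\omega(u)}+wc_{R_\omega(u+1/J)},\qquad w=J(t-u).
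$$
In cases 2 and 3, replace it by $c_{\tilde R_\omega(t)}$. For large $n$ we have $\tilde R_\omega(t)\in\mathcal Q$, because $\lambda_1>\lambda_0$.

By (S1) and convexity, the resulting nonnegative function is within $CJ^{-\alpha}$ of $c_0(\cdot\,;t)$ in $d_H$. Normalizing it at most doubles this distance. After duplicating the index $\omega$ in case 1, the function has the form $\int q_\omega(t)c_{A_\omega(t)}\,\mu'(d\omega)$. Here $q_\omega\ge0$ and $A_\omega$ are polynomials of bounded degree on $I$, and $A_\omega$ is constant in cases 1 and 2.

The polynomials $t\mapsto q_\omega(t)e_\nu(A_\omega(t))$, with $e_\nu$ from Lemma S4, have $N=O(\ell^{m+1})$ coefficients in total. The Richter–Tchakaloff theorem states that the integrals of $N$ integrable functions can be matched by a positive measure with at most $N$ atoms (see Bayer and Teichmann, 2006). We apply it to these coefficients and then use Lemma S4. This yields polynomials $q_j,A_j$ of the same type such that
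$$
c^*(\cdot\,;t)=\frac{\sum_{j\le N}q_j(t)c_{A_j(t)}}{\sum_{j\le N}q_j(t)}\quad\text{satisfies}\quad\sup_{t\in I}d_H\big(c^*(\cdot\,;t),c_0(\cdot\,;t)\big)\le C(J^{-\alpha}+n^{-1/2}).
$$

**Step 2: Prior mass.** Apply Lemma S6 to the nonzero $q_j$ in each cell and concatenate the lists. In cases 1 and 2, give each stick with label $j$ the atom $A_j$ of its cell.

In case 3, the curve $A_j(I)$ lies in a simplex of fixed size contained in $\mathcal Q$. Its barycentric coordinates are positive polynomials. Apply Lemma S6 to these $D+1$ polynomials, with the vertices as atoms. Use the resulting list as the inner sequence of every outer stick with that cell and label.

In all cases we have specified $T=O(JN^2\ell^{10})=O(J\ell^{2m+12})\le n$ sticks. We have discarded $O(JN\ell)$ design points, since the inner lists depend only on the cell and label.

Consider the event that the initial sticks of the prior are within $n^{-4}$ of the specified ones at all design points, and that their atoms are within $1/n$ of the specified ones. By (S4) and the lower bound on the density of $G_0$, it has probability at least $e^{-CT\ell^2}$.

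On this event, the perturbation changes the weights of each sequence by at most $CTn^{-4}$ in total. Sticks from other cells take mass $o(n^{-3})$. At retained points, the unspecified sticks of the outer sequence and of the relevant inner sequences receive mass $O(n^{-3})$. Hence $d_H^2(c,c^*)\le C/n$ at retained points, and
$$
nd_n^2(c,c_0)\le C(nJ^{-2\alpha}+JN\ell)\le CJ\ell^{m+2}.
$$
Combine this with (M2) and Lemma S2. We obtain a set $\mathcal B$ with $\Pi(\mathcal B)\ge e^{-x}$ on which $C_0\ell\,nd_n^2(p,p_0)\le x$. By Lemma S3, the posterior denominator exceeds $e^{-2x}$ with probability tending to one.

**Step 3: Sieve.** For a sequence (3), let $\tau$ be the first index at which the unassigned mass is at most $1/n$ at every design point. The law of $f_h$ is symmetric, so the expected unassigned mass after $j$ sticks is $2^{-j}$. Thus $\Pi(\tau>j)\le n^22^{-j}$ and $\mathbb Ee^{\tau/2}\le Cn^2$.

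Let $H=\lceil6x\rceil$. Require $\tau\le H$ for the outer sequence, and retain its first $H$ sticks. In case 3, also retain the first $\tau_h$ sticks of the $h$th inner sequence for each $h\le H$. By Markov's inequality for $\exp(\sum_h\tau_h/2)$, at most $T'=CH\ell$ sticks are retained, except with probability $e^{-H}$.

There are at most $2^{T'}$ possible vectors $(\tau_h)$. A union bound and the geometric tails of the knot counts show that the retained sticks have at most $CT'$ knots in total, except with probability $e^{-T'}$. Let $\mathcal S$ be the set where these requirements hold and $F$ lies in the union of balls given by (M2) at level $3x$. Then $\Pi(\mathcal S^c)\le Ce^{-3x}$.

The retained sticks have at most $e^{CT'\ell}$ knot configurations. For a stick with $k$ given knots, round each $\Phi(f(t_i))$ up to a multiple of $n^{-3}$. The result is determined by at most $n^4$ half-spaces in $\mathbb R^{k+2}$, so it takes at most $(n^4+1)^{k+2}$ values. Round the retained atoms to a $1/n$-net. Two copulas with the same rounded description are within $Cn^{-1/2}$ in $d_n$. By Lemma S2, the response laws in $\mathcal S$ are covered by $e^{Cx\ell^2}$ balls of radius $C\eta_n$.

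**Step 4: Testing.** We use Lemma 2 of Ghosal and van der Vaart (2007). There are universal constants $\kappa_1,\kappa_2>0$ such that, for product laws with $d=d_n(p_1,p_0)$, some test of $p_0$ against $\{d_n(p,p_1)\le\kappa_1d\}$ has both error probabilities at most $e^{-\kappa_2nd^2}$.

Let $n\epsilon^2=x\ell^2$, so that $\eta_n\le\epsilon\le C\epsilon_n(\alpha)$. Take $C'$ large, and combine these tests over the covering balls that meet $\{d_n(p,p_0)>C'\epsilon\}$. The combined test has type I error tending to zero and type II error at most $e^{-3x}$ on $\mathcal S\cap\{d_n(p,p_0)>C'\epsilon\}$. Together with Step 2 and Markov's inequality, this gives
$$
\Pi\big(\mathcal S^c\cup\{d_n(p,p_0)>C'\epsilon\}\mid\mathbf y\big)\le e^{-x/2}\tag{S6}
$$
with probability tending to one. The statements for $d_n(c,c_0)$ follow from Lemma S2. ∎

### Proof of Theorem 2

Let $\zeta\ge1/n$ be small, and put $\mathcal A=\{d_n(p,p_0)\le\zeta,\ d_n(c,c_0)\le\zeta\}$. We show that
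$$
\Pi(\mathcal A)\le2\exp(-\kappa\zeta^{-1/2})\,\Pi(\mathcal B),\qquad\mathcal B=\{d_n(p,p_0)\le C_3\zeta\},\tag{S7}
$$
with constants $\kappa,C_3>0$ that do not depend on the law of $(F,\pi)$. It suffices to prove this conditionally on $(F,\pi)$. The atoms are then i.i.d. from $G_0$, and $u_h,\bar A_h,v_h$ are fixed.

**Step 1: Many atoms are pinned.** Put $r^2=C_1\zeta/a$, and call $h$ *pinned* if $\|R_h-\bar A_h\|\le r$. On $\mathcal A$, Lemma S7 and (S5) show that the indices with $\|R_h-\bar A_h\|^2+v_h\le r^2$ have total weight $\sum u_h\ge a$. Each of them is pinned and has $u_h\le C_2r$.

List all indices with $0<u_h\le C_2r$ in decreasing order of weight, $u_{(1)}\ge u_{(2)}\ge\cdots$, appending zeros if the list is finite. This list does not depend on the atoms. Let $N_j$ be the number of pinned indices among the first $j$. Summation by parts gives, on $\mathcal A$,
$$
\sum_j(u_{(j)}-u_{(j+1)})N_j\ge a .
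$$
Put $s_*=a/(4C_2r)$. If $N_j<\max(s_*,aj/2)$ for every $j$, the left side would be at most $s_*u_{(1)}+a/2\le3a/4$. Hence, for some integer $s\ge s_*$, there is a set $S$ of $s$ pinned indices among the first $\lfloor2s/a\rfloor$ on the list. For each $s$, there are at most $(2e/a)^s$ candidates for $S$. Let $\mathcal A_S$ be the part of $\mathcal A$ on which every index in $S$ is pinned.

**Step 2: Dilation.** Fix $S$ and the atoms outside $S$. If the corresponding slice of $\mathcal A_S$ is nonempty, choose a point $\mathbf R^*=(R_h^*)_{h\in S}$ in it. For a constant $K>1$, consider the map
$$
\mathbf R\mapsto\mathbf R^*+K(\mathbf R-\mathbf R^*)
$$
on the slice. We have $\|R_h-R_h^*\|\le2r$ and $\|\bar A_h-A_1(t_0)\|\le b$. So the image atoms lie in $U\subset\mathcal Q$ once $(2K+1)r\le b$.

Let $\psi_w$ be the vector of the $n$ square-root response densities at $\mathbf R^*+w(\mathbf R-\mathbf R^*)$, with the norm corresponding to $d_n$. Lemma S1 and Taylor's formula give
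$$
\|\psi_K-\psi_0-K(\psi_1-\psi_0)\|\le CK^2r^2 .
$$
Both $\psi_0$ and $\psi_1$ are within $\zeta$ of the truth. Therefore $\psi_K$ is within $(2K+1)\zeta+CK^2r^2=:C_3\zeta$ of it. Thus the map sends the slice of $\mathcal A_S$ into the slice of $\mathcal B$.

The map multiplies volume by $K^{Ds}$. Let $\rho$ be the ratio of the supremum to the infimum of the density of $G_0$. Fubini's theorem gives $\Pi(\mathcal A_S)\le(\rho K^{-D})^s\,\Pi(\mathcal B)$. Choose $K$ so that $(2e/a)\rho K^{-D}\le e^{-1}$. Summing over $S$ and $s\ge s_*$ yields $\Pi(\mathcal A)\le2e^{-s_*}\Pi(\mathcal B)$, which is (S7).

**Step 3: The posterior.** If $\Pi(\mathcal B)=0$, then $\Pi(\mathcal A)=0$ and there is nothing to prove. Otherwise, take $\zeta=\zeta_n$ and apply Lemma S3 with $\delta=C_3\zeta_n$ and $x=\kappa\zeta_n^{-1/2}/2$. The condition $x\ge C_0n\delta^2\ell$ becomes $b_0^{5/2}\le\kappa/(2C_0C_3^2)$, which holds for small $b_0$. Then
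$$
\mathbb E_0\Pi(\mathcal A\mid\mathbf y)\le C\ell/x+2e^{-x}\to0,
$$
uniformly in the prior. For continuous responses, Lemma S2 gives $d_n(c,c_0)\le Cd_n(p,p_0)$. The final assertion follows after decreasing $b_0$. ∎

### Proof of Corollary 1

Apply (S6) with $\alpha=2$, so that $H=O(n^{1/5}\ell^{2m+14})$. The upper bounds for posterior draws follow at once. The upper bound for $\hat c$ follows from (S6), Lemma S2 and the convexity of $d_n^2$.

On $\mathcal S$ we have $\sum_{h>H}u_h\le1/n$. Hölder's inequality and (S5) then give
$$
(W-1/n)_+^3\le H^2\sum_{h\le H,\ R_h\in U}u_h^3\le CH^2(V+n^{-2}).
$$
Since $H=o(n)$, it follows that $V\ge1/(CH^2)$ on $\mathcal S\cap\{W\ge a\}$. By Lemma S7, every copula in $\mathcal S$ satisfies $d_n(c,c_0)\ge1/(CH^2)$. Lemma S2 gives the same order for $d_n(p,p_0)$.

Finally, $W$ and $V$ are linear in the mixing measures. If $d_n(\hat c,c_0)\le\zeta_0$, Lemma S7 applied to $\hat c$ gives $\mathbb E(W\mid\mathbf y)\ge2a$ and $\mathbb E(V\mid\mathbf y)\le C_1d_n(\hat c,c_0)$. As $W\le1$, we have $\Pi(W\ge a\mid\mathbf y)\ge a$. On the event (S6), therefore, $\Pi(\mathcal S\cap\{W\ge a\}\mid\mathbf y)\ge a/2$, and $d_n(\hat c,c_0)\ge1/(CH^2)$. This last quantity exceeds $n^{-2/5}\ell^{-4m-29}$ for large $n$. ∎
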